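# ON-LINE EVALUATION OF CONSTRAINED OPTIMAL CONTROL WITHOUT NEIGHBOR LISTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained finite-time optimal control problems with strictly convex quadratic cost. Their solution is a piecewise affine law on $N_{\mathcal P}$ polyhedral regions in $\mathbb R^{n_x}$. The regions can have on the order of $N_{\mathcal P}^2$ facets, and methods based on descriptor functions keep one list entry per facet. We prove that $2n_x+5$ real numbers per region determine the partition of the feasible set, for every horizon and every kind of degeneracy. With $3n_x+6$ numbers per region and exact arithmetic, any feasible state can be located in $O(n_xN_{\mathcal P}^{3/2})$ expected operations. For almost every right-hand side of the constraints, a deterministic algorithm needs only $O(N_{\mathcal P}(n_x+\log^2N_{\mathcal P}))$ storage and operations. Continuity alone does not allow such bounds. On polytopes in $\mathbb R^8$ we construct descriptor functions with at most $N$ convex regions that require $\Omega(N^{4/3})$ bits, even when all affine pieces and an interior point of every region are given.

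**Key words.** constrained finite-time optimal control, multiparametric programming, point location, descriptor function, storage complexity

**AMS subject classifications.** 49N05, 93C55, 90C20, 90C31, 52B55

## 1. Introduction.

The constrained finite-time optimal control (CFTOC) problem for a linear system can be solved off-line as a piecewise affine (PWA) function of the state [3]. The on-line task is then to find which of $N_{\mathcal P}$ polyhedral regions contains the measured state. A direct search stores and tests all $N_{\mathcal H}$ halfspaces that define the regions.

Baotić, Borrelli, Bemporad, and Morari [1] asked whether the regions have to be stored at all. For linear costs without dual degeneracy they showed that one affine function per region is enough, because the largest piece of the value function identifies the region. For quadratic costs they introduced *descriptor functions*, which are continuous scalar PWA functions with different gradients on neighboring regions. A descriptor encodes the separating hyperplanes, but it does not say which pairs of regions are neighbors. Their algorithm therefore still stores up to $N_{\mathcal H}$ integers and makes up to $N_{\mathcal H}$ comparisons. Since $N_{\mathcal H}$ can be of order $N_{\mathcal P}^2$ when $n_x\ge3$, the worst-case cost remains quadratic.

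In this paper we show that the neighbor lists can be removed for quadratic costs, and that they cannot be compressed to nearly linear size for general descriptor functions.

1. The partition of any strictly convex multiparametric quadratic program is determined, inside the feasible set, by $2n_x+5$ real numbers per region (Theorem 1). Neither nondegeneracy nor the facet-to-facet property [15] is needed. Slightly larger records support a randomized search with subquadratic expected cost in exact arithmetic (Theorem 2).
2. For almost every right-hand side of the constraints, $N_{\mathcal H}$ can be replaced by $O(N_{\mathcal P}\log^2N_{\mathcal P})$ in both the storage and the worst-case time of [1] (Theorem 3). Quadratic costs are then as cheap as linear costs, up to logarithmic factors.
3. Descriptor functions with at most $N$ convex regions in $\mathbb R^8$ can require $\Omega(N^{4/3})$ bits in any encoding (Theorem 4).

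The first result rests on a property of optimal laws. Whenever two affine pieces of the optimizer differ by a map of rank one, the zero set of the difference cuts neither region, even if the regions are far apart. An algebraic test can therefore replace the geometric notion of a neighbor.

Other methods make different trade-offs. Search trees [16] and approximate nearest neighbor structures [9] aim at logarithmic time, without a guarantee of exact answers with linear storage. Convex liftings [13] need one affine function per region, but only for liftable partitions, and other partitions must first be subdivided. Region-free methods [4, 10] and low-rank storage trees [14] use active sets together with problem data, so their cost depends on the horizon and the number of constraints. As in [1], we measure cost by $n_x$ and the size of the partition alone. We know of no earlier linear storage bound of this kind for all strictly convex problems.

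Section 2 collects the properties of the explicit solution that we use. Section 3 presents the two algorithms and compares them with those of [1]. Section 4 gives the example that proves the lower bound.

## 2. CFTOC and its state-feedback PWA solution.

A prime denotes transposition, $G_k$ is the $k$th row of $G$, and $G_{\mathcal A}$ consists of the rows indexed by $\mathcal A$. Logarithms are to base 2. Operation counts refer to exact real arithmetic.

### 2.1. Problem formulation.

Consider the system and constraints

$$x(t+1)=Ax(t)+Bu(t),\qquad E^xx(t)+E^uu(t)\le E, \tag{1}$$

with a quadratic cost over a finite horizon, positive definite input weight, and positive semidefinite state weights. Eliminating the predicted states gives the quadratic program (QP)

$$\min_U\ \tfrac12U'HU+x'FU\quad\text{s.t.}\quad M^UU\le W+M^xx, \tag{2}$$

where $x\in\mathbb R^{n_x}$ is the current state, $U\in\mathbb R^{n_U}$, $W\in\mathbb R^m$, and $H\succ0$. The substitution $z=H^{1/2}(U+H^{-1}F'x)$ turns (2) into

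$$\min_z\ \tfrac12\|z\|^2\quad\text{s.t.}\quad Gz\le W+Sx. \tag{3}$$

Only the form (3) is used below. The set $\mathcal X_f$ of feasible states is a polyhedron, which we take to be full dimensional. As in [1, Remark 3.1], the measured state is assumed to be feasible, and the feedback gains are not counted in the cost of locating it.

### 2.2. Critical regions.

The optimizer $z^*$ of (3) is continuous and PWA on $\mathcal X_f$ [3]. Let $z_1,\dots,z_{N_{\mathcal P}}$ be the distinct affine maps that agree with $z^*$ on some open set. Put

$$\mathcal A_i=\{k\mid G_kz_i(x)=W_k+S_kx\ \text{ for all }x\}.$$

On an open set where $z^*=z_i$, every slack is affine and nonnegative. It is therefore either identically zero or positive, so the active set there is $\mathcal A_i$. By the optimality conditions, the closure of the interior of $\{z^*=z_i\}$ is the polyhedron

$$\mathcal P_i=\{x\mid Gz_i(x)\le W+Sx,\ \ -z_i(x)\in\operatorname{cone}\{G_k'\mid k\in\mathcal A_i\}\}. \tag{4}$$

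These are the full dimensional critical regions. They cover $\mathcal X_f$ and have disjoint interiors. For every $x$, the vector $z_i(x)$ lies in the row space of $G_{\mathcal A_i}$ and is the least-norm solution of the equations indexed by $\mathcal A_i$. In particular, the sets $\mathcal A_i$ are distinct.

The following inequality is a standard consequence of complementarity.

**LEMMA 1.** *For all $x\in\mathcal P_i$ and $y\in\mathcal P_j$,*

$$z_i(x)'\big(z_j(y)-z_i(y)\big)\ge0. \tag{5}$$

*Proof.* Write $-z_i(x)=\sum_{k\in\mathcal A_i}\lambda_kG_k'$ with $\lambda_k\ge0$. For $k\in\mathcal A_i$ we have $G_kz_j(y)\le W_k+S_ky=G_kz_i(y)$. Multiply by $\lambda_k$ and sum. ☐

Two regions are *neighbors* if their intersection has dimension $n_x-1$. We call the intersection their *common facet*, although it may be only part of a facet of either region. For neighbors $i$ and $j$, we say that $x$ *violates* $(i,j)$ if the hyperplane of their common facet strictly separates $x$ from the interior of $\mathcal P_i$.

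Let $\mathcal H$ be a finite family of hyperplanes that includes all facet hyperplanes of the regions. Let $\mathcal L$ be a finite family of affine subspaces of dimension at most $n_x-2$ that includes all intersections of two members of $\mathcal H$. A segment $[x_0,x]$ with $x_0\in\operatorname{int}\mathcal X_f$ and $x\in\mathcal X_f$ is *generic* if $x_0$ lies on no member of $\mathcal H$ and $[x_0,x)$ meets no member of $\mathcal L$.

For each $x$, almost every $x_0$ gives a generic segment. Indeed, a bad $x_0$ lies on a member of $\mathcal H$, or in the affine hull of $x$ and a member of $\mathcal L$.

**LEMMA 2.** *Let $x\in\mathcal X_f\setminus\mathcal P_i$. A generic segment $[x_0,x]$ that meets $\mathcal P_i$ passes from $\mathcal P_i$ into a neighbor $\mathcal P_j$ such that $x$ violates $(i,j)$. In particular, such a neighbor exists.*

*Proof.* Let $y$ be the last point of the segment in $\mathcal P_i$. It is interior to $\mathcal X_f$ and lies on exactly one member of $\mathcal H$, which the segment crosses transversally. Near $y$, the region $\mathcal P_i$ coincides with one of the two halfspaces bounded by this hyperplane. The region containing the points just after $y$ must coincide with the other. For the last assertion, choose $x_0$ in the interior of $\mathcal P_i$. ☐

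## 3. Efficient on-line algorithms.

The size of the neighbor lists is already an issue for the problem

$$\min_u\ \tfrac12u^2\quad\text{s.t.}\quad u\ge\ell_k(x),\quad k=1,\dots,m, \tag{6}$$

with affine $\ell_k$. This is a CFTOC problem with one input and horizon one. Where $u^*>0$, its regions form an arbitrary power diagram. For $n_x\ge3$ all pairs of cells can be neighbors [5], so $N_{\mathcal H}$ can be of order $N_{\mathcal P}^2$.

### 3.1. Recovering the regions.

Write $z_i(x)=Z_i[x'\ 1]'$ with $Z_i\in\mathbb R^{n_U\times(n_x+1)}$.

**DEFINITION 1.** *Regions $i$ and $j$ are partners if $Z_j-Z_i$ has rank one. Equivalently, $z_j(x)-z_i(x)=v\,h(x)$ for a vector $v\ne0$ and a scalar affine function $h\not\equiv0$.*

Neighbors are partners, because $z_j-z_i$ vanishes on their common facet. Partners need not be neighbors. The next lemma shows that these additional partners do no harm.

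**LEMMA 3.** *If $z_j-z_i=vh$ as in Definition 1, then $h$ does not change sign on $\mathcal P_i$.*

*Proof.* Put $\alpha(x)=v'z_i(x)$. Apply (5) to the pairs $(i,j)$ and $(j,i)$. For $x\in\mathcal P_i$ and $y\in\mathcal P_j$ this gives

$$\alpha(x)h(y)\ge0,\qquad\big(\alpha(y)+\|v\|^2h(y)\big)h(x)\le0 .$$

Suppose that $h$ takes both signs on $\mathcal P_i$. The second inequality forces $\alpha+\|v\|^2h$ to vanish on $\mathcal P_j$, and hence everywhere. The first inequality then reads $h(x)h(y)\le0$ for all $x\in\mathcal P_i$ and $y\in\mathcal P_j$. Any $y\in\mathcal P_j$ with $h(y)\ne0$ gives a contradiction. ☐

Partners can be recognized without storing the matrices $Z_i$. Choose $w,\tilde w\in\mathbb R^{n_U}$ and $R\in\mathbb R^{(n_x+1)\times2}$ such that, for all $i\ne j$,

- $w'(Z_i-Z_j)\ne0$, and
- $\det\big([w\ \tilde w]'(Z_i-Z_j)R\big)\ne0$ whenever $Z_i-Z_j$ has rank at least two.

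Each requirement excludes a proper algebraic subset, so almost every choice works. The *record* of region $i$ consists of

$$f_i=w'z_i,\qquad\xi_i\in\operatorname{int}\mathcal P_i,\qquad\Phi_i=[w\ \tilde w]'Z_iR\in\mathbb R^{2\times2}. \tag{7}$$

It holds $2n_x+5$ numbers. The functions $f_i$ are the pieces of the descriptor obtained from the optimizer in [1, section 3.2.2].

**THEOREM 1.** *For every problem (3), every region $i$, and every $x\in\mathcal X_f$, we have $x\in\mathcal P_i$ if and only if*

$$\big(f_i(x)-f_j(x)\big)\big(f_i(\xi_i)-f_j(\xi_i)\big)\ge0\quad\text{for all }j\text{ with }\det(\Phi_i-\Phi_j)=0. \tag{8}$$

*Thus the records (7) determine the partition of $\mathcal X_f$.*

*Proof.* For $j\ne i$, the determinant vanishes exactly when $j$ is a partner of $i$. In that case $f_j-f_i=(w'v)h$ with $w'v\ne0$. By Lemma 3, condition (8) holds on $\mathcal P_i$, and $h(\xi_i)\ne0$.

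If $x\notin\mathcal P_i$, then by Lemma 2 it violates $(i,j)$ for some neighbor $j$. This neighbor is a partner, and (8) fails for it. ☐

### 3.2. Efficient implementation, linear storage.

Formula (8) produces a list of inequalities for any one region in $O(n_xN_{\mathcal P})$ operations. In the same time we can intersect the region with a segment in $\mathcal X_f$. We call this *clipping*.

We locate the state by walking along a segment, as in [17], and we shorten the walk by random sampling, as in [11]. One difficulty remains. Several partners may share the hyperplane through which the segment leaves a region, and we must select the right one without clipping them all.

For this purpose, fix a point $a$ outside the zero sets of all functions $h$ in Definition 1. Add to each record the affine function

$$g_i(x)=z_i(a)'z_i(x).$$

We also store $a$ and the side length of a cube centered at $\xi_1$ and contained in $\mathcal P_1$.

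```
ALGORITHM 1.
1. Draw x0 uniformly from the cube around ξ_1
2. Draw ⌈√N_P⌉ region indices independently and uniformly, and add
   the index 1. Clip [x0, x] with each of these regions. Let i be
   one that reaches farthest along the segment
3. WHILE x is not in P_i
   3.1. y ← last point of [x0, x] in P_i
   3.2. K ← partners k of i with f_k(y) = f_i(y)
   3.3. h ← ±(f_k − f_i) for one k in K, signed so that h(x) > 0
   3.4. i ← the k in K with h(ξ_k) > 0 that minimizes g_k(y)/h(a)
4. RETURN i
```

**THEOREM 2.** *For every problem (3), Algorithm 1 stores $(3n_x+6)N_{\mathcal P}+n_x+1$ real numbers. For every $x\in\mathcal X_f$ it returns a region containing $x$ with probability one, after $O(n_xN_{\mathcal P}^{3/2})$ expected operations.*

*Proof.* For each pair of partners, written as $z_k-z_j=uh$, include the hyperplane $\{h=0\}$ in $\mathcal H$ if $h$ is not constant. Include the set

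$$\{h=0,\ u'z_j=0\} \tag{9}$$

in $\mathcal L$ if its dimension is at most $n_x-2$. With probability one, the segment is generic for these families.

We first show that step 3.4 selects the next region $j$ on the segment. The point $y$ lies on only one member of $\mathcal H$. Hence every $k$ in $K$ satisfies $z_k-z_i=v_kh$ for some vector $v_k$, with the function $h$ of step 3.3. By Lemma 2, $j$ belongs to $K$ and $h(\xi_j)>0$.

Let $k\ne j$ be another member of $K$ with $h(\xi_k)>0$, and put $u=v_k-v_j\ne0$. Since $z_k(y)=z_j(y)$,

$$\frac{g_k(y)-g_j(y)}{h(a)}=u'z_j(y).$$

Inequality (5) at $y\in\mathcal P_j$ and $\xi_k\in\mathcal P_k$ shows that this number is nonnegative.

Suppose that it is zero. Then $y$ lies in the set (9), so by genericity that set is the whole hyperplane $\{h=0\}$. Thus $u'z_j=ch$ for a constant $c$, and $u'z_k=(c+\|u\|^2)h$. Applying (5) to $\xi_j$ and $\xi_k$ in both orders gives

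$$c\,h(\xi_j)h(\xi_k)\ge0,\qquad(c+\|u\|^2)\,h(\xi_j)h(\xi_k)\le0 .$$

This is impossible because $h(\xi_j)h(\xi_k)>0$. So $j$ is the unique minimizer in step 3.4.

It remains to count the steps. The regions whose interiors meet the segment form an ordered list, and the last one contains $x$. With $q=\lceil\sqrt{N_{\mathcal P}}\rceil$, the loop runs at least $s$ times only if none of the last $s$ regions of the list was drawn. This has probability at most $e^{-sq/N_{\mathcal P}}$. Summing over $s\ge1$ bounds the expected number of iterations by $N_{\mathcal P}/q\le\sqrt{N_{\mathcal P}}$. Each clipping and each iteration costs $O(n_xN_{\mathcal P})$. ☐

### 3.3. Efficient implementation, nearly linear time.

The second algorithm stores only the functions $f_i$ and some integers. It evaluates each $f_i(x)$ once and then discards regions by comparing these values.

For neighbors $i$ and $j$, the *pair test* $(i,j)$ discards $i$ if $f_i(x)-f_j(x)$ has the sign opposite to its stored sign at $\xi_i$. This happens exactly when $x$ violates $(i,j)$. We show that many pair tests can be performed together.

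Let $\triangle$ denote symmetric difference. For a set $\mathcal C\subseteq\{1,\dots,m\}$, define the *group*

$$\mathcal G(\mathcal C)=\{i\mid|\mathcal A_i\triangle\mathcal C|\le1\}.$$

**LEMMA 4.** *For every $\mathcal C$ there is a group test that stores $O(|\mathcal G(\mathcal C)|)$ integers and makes $O(|\mathcal G(\mathcal C)|)$ comparisons among the values $f_i(x)$. It never discards a region containing $x$. It discards $i$ whenever $x$ violates $(i,j)$ for neighbors $i,j\in\mathcal G(\mathcal C)$.*

*Proof.* There are three kinds of members.

(i) Suppose $\mathcal A_i=\mathcal C\setminus\{e\}$ with $e\in\mathcal C$. Constraint $e$ is active in every other member of the group. Hence all common facets of $i$ with other members lie in the zero set of $W_e+S_ex-G_ez_i(x)$. This function is not identically zero, so one pair test covers them all.

All remaining members satisfy $\mathcal A_i\supseteq\mathcal C$. If there are any, the equations $G_{\mathcal C}z=W_{\mathcal C}+S_{\mathcal C}x$ are solvable for every $x$. Let $z_{\mathcal C}(x)$ be their least-norm solution.

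(ii) At most one member has $z_i=z_{\mathcal C}$. For this member we perform the tests $(i,j)$ and $(j,i)$ for all its neighbors $j$ in the group.

(iii) Every other member has $\mathcal A_i=\mathcal C\cup\{e\}$ with $G_e$ outside the row space of $G_{\mathcal C}$. Let $v_i$ be the normalized orthogonal projection of $G_e'$ onto $\ker G_{\mathcal C}$. Then $G_ev_i>0$ and

$$z_i(x)=z_{\mathcal C}(x)-t_i(x)v_i$$

for an affine function $t_i\not\equiv0$. Multiplying the cone condition in (4) by $v_i'$ shows that $t_i\ge0$ on $\mathcal P_i$.

Divide the members of kind (iii) into classes with equal vectors $v_i$. Let $i$ and $k$ be in one class, with $\mathcal A_k=\mathcal C\cup\{e'\}$. On $\mathcal P_i$, feasibility gives $G_{e'}z_i(x)\le G_{e'}z_k(x)$, that is, $t_i(x)\ge t_k(x)$.

We may therefore discard every member that does not maximize $t_k(x)$ within its class. This covers all pair tests inside the class. It requires only a scan of the values $f_k(x)$, because $f_k-f_i=(w'v_i)(t_i-t_k)$ and $w'v_i\ne0$ in any class with at least two members.

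Finally, consider a common facet of such a member $i$ with a member $j$ of kind (i), or of kind (iii) in another class.

- In the first case $z_j$ lies in the row space of $G_{\mathcal C}$, so $t_i=-v_i'z_j=0$ on the facet.
- In the second case $t_iv_i=t_jv_j$ on the facet, with $t_i,t_j\ge0$ and distinct unit vectors $v_i,v_j$. Again $t_i=0$.

All these facets lie in one hyperplane, so one more pair test for $i$ covers them. ☐

The next lemma chooses the groups. Its edge count is the classical bound for subgraphs of the cube [7].

**LEMMA 5.** *There is a family $\mathfrak C$ of index sets such that any two regions with $|\mathcal A_i\triangle\mathcal A_j|\le2$ lie in a common group $\mathcal G(\mathcal C)$ with $\mathcal C\in\mathfrak C$, and*

$$\sum_{\mathcal C\in\mathfrak C}|\mathcal G(\mathcal C)|=O(N_{\mathcal P}\log^2N_{\mathcal P}).$$

*Proof.* Suppose $T(1)=0$ and $T(n)\le T(n_0)+T(n_1)+n_0$ for some split $n=n_0+n_1$ with $1\le n_0\le n_1$. Then $T(n)\le\frac12n\log n$ by induction, because the binary entropy of $p\le\frac12$ is at least $2p$.

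Start with $\mathfrak C=\{\mathcal A_i\}$, which handles pairs at distance one. Choose an element $e$ that belongs to some but not all of the sets $\mathcal A_i$, and split them according to whether they contain $e$. For each set $\mathcal A$ in the smaller part, add $\mathcal A\triangle\{e\}$ to $\mathfrak C$. Then repeat within both parts.

Two sets at distance two are separated at some stage. One of the sets added at that stage is at distance one from both. The recurrence gives $|\mathfrak C|\le N_{\mathcal P}(1+\frac12\log N_{\mathcal P})$.

The same recurrence bounds the number of pairs at distance one in any family of $n$ sets, since the pairs crossing a split form a matching. Applying this to $\mathfrak C$ gives

$$\sum_{\mathcal C\in\mathfrak C}|\mathcal G(\mathcal C)|\le N_{\mathcal P}+|\mathfrak C|\log|\mathfrak C|.\qquad☐$$

Call a pair of neighbors *exceptional* if $|\mathcal A_i\triangle\mathcal A_j|>2$. Let $N_{\mathcal E}$ be the number of exceptional pairs.

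**LEMMA 6.** *Fix $G$ and $S$. For all $W$ outside a finite union of proper subspaces of $\mathbb R^m$, we have $N_{\mathcal E}=0$.*

*Proof.* For index sets $\mathcal A$ and $\mathcal B$, put $\mathcal I=\mathcal A\cup\mathcal B$. Let $L$ be the intersection of the row spaces of $G_{\mathcal A}$ and $G_{\mathcal B}$. Consider the linear map

$$(x,z)\mapsto G_{\mathcal I}z-S_{\mathcal I}x$$

on the two domains $\mathbb R^{n_x}\times\mathbb R^{n_U}$ and $\mathbb R^{n_x}\times L$. Exclude every $W$ for which $W_{\mathcal I}$ lies in the range of one of these finitely many maps that is not onto.

Now let $\mathcal A$ and $\mathcal B$ be the active sets of two neighbors, and put $r=\operatorname{rank}G_{\mathcal I}$. For $y$ in their common facet, both maps send $(y,z^*(y))$ to $W_{\mathcal I}$. Both maps are therefore onto.

The fiber of the first map over $W_{\mathcal I}$ has dimension $n_x+n_U-|\mathcal I|$. It contains all points $(y,z^*(y)+k)$ with $k\in\ker G_{\mathcal I}$, so its dimension is at least $n_x-1+n_U-r$. Hence $r\ge|\mathcal I|-1$.

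The fiber of the second map has dimension $n_x+\dim L-|\mathcal I|\ge n_x-1$. Hence

$$|\mathcal I|\le1+\dim L\le1+|\mathcal A|+|\mathcal B|-r\le2+|\mathcal A|+|\mathcal B|-|\mathcal I|.$$

This says that $|\mathcal A\triangle\mathcal B|\le2$. ☐

```
ALGORITHM 2.
1. Evaluate f_i(x) for i = 1, ..., N_P
2. Run the group test of Lemma 4 for every set chosen in Lemma 5
3. Run the pair tests (i,j) and (j,i) for every exceptional pair
4. RETURN any region that has not been discarded
```

**THEOREM 3.** *For every problem (3) and every $x\in\mathcal X_f$, Algorithm 2 returns a region containing $x$. It stores $(n_x+1)N_{\mathcal P}$ real numbers and $O(N_{\mathcal P}\log^2N_{\mathcal P}+N_{\mathcal E})$ integers, and it performs*

$$2n_xN_{\mathcal P}+O(N_{\mathcal P}\log^2N_{\mathcal P}+N_{\mathcal E})$$

*operations in the worst case. For any $G$ and $S$, the term $N_{\mathcal E}$ vanishes for almost every $W$.*

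*Proof.* No test discards a region containing $x$. If $x\notin\mathcal P_i$, then $x$ violates some pair $(i,j)$ by Lemma 2. This pair is either exceptional or contained in one of the chosen groups, so $i$ is discarded. The bounds follow from Lemmas 4–6. ☐

Table 1 compares the algorithms.

**Table 1.** *Cost of locating the state, quadratic cost case.*

| | Real numbers | Integers | Operations for the worst state |
|---|---|---|---|
| Sequential search | $(n_x+1)N_{\mathcal H}$ | none | $2n_xN_{\mathcal H}$ |
| Descriptor search [1] | $(n_x+1)N_{\mathcal P}$ | $N_{\mathcal H}$ | $(2n_x-1)N_{\mathcal P}+N_{\mathcal H}$ |
| Algorithm 1 | $(3n_x+6)N_{\mathcal P}+n_x+1$ | none | $O(n_xN_{\mathcal P}^{3/2})$, expected |
| Algorithm 2, $N_{\mathcal E}=0$ | $(n_x+1)N_{\mathcal P}$ | $O(N_{\mathcal P}\log^2N_{\mathcal P})$ | $2n_xN_{\mathcal P}+O(N_{\mathcal P}\log^2N_{\mathcal P})$ |

*Remark 3.1.* These are worst-case improvements. When $N_{\mathcal H}$ is a small multiple of $N_{\mathcal P}$, as in the examples of [1], the neighbor lists are already cheap. Algorithm 1 tests exact equalities, whereas Algorithm 2 only compares descriptor values.

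*Remark 3.2.* The condition $N_{\mathcal E}=0$ allows linearly dependent active constraints on facets, as in (6). In a time-invariant problem, $W$ repeats the vector $E$ and may belong to the set excluded by Lemma 6. One can then keep the term $N_{\mathcal E}$, or perturb the bounds stage by stage. The perturbation can be arbitrarily small, but it may change $N_{\mathcal P}$.

*Remark 3.3.* Under a standard hypothesis, the exponent of $N_{\mathcal P}$ in Theorem 3 is optimal among bounds polynomial in $n_x$. The orthogonal vectors conjecture, which follows from the strong exponential time hypothesis [18], concerns two sets of $n$ vectors in $\{0,1\}^d$. It states that an orthogonal pair cannot be detected in time $n^{2-\gamma}\operatorname{poly}(d)$ on a word RAM for any $\gamma>0$.

The reduction is the usual one. For distinct vectors $b_1,\dots,b_m\in\{0,1\}^d$, take $\ell_k(x)=d+1-b_k'x$ in (6). Then $N_{\mathcal P}\le m+1$ and $N_{\mathcal E}=0$. A vector $x\in\{0,1\}^d$ is orthogonal to some $b_k$ exactly when $u^*(x)=d+1$.

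Suppose that preprocessing time $(md)^c$ allowed evaluation in time $N_{\mathcal P}^{1-\varepsilon}\operatorname{poly}(d)$, with $c\ge1$ and $0<\varepsilon<1$. Split the first set into blocks of size $m=\lceil n^{1/c}\rceil$ and query each block with every vector of the second set. This takes time $n^{2-\varepsilon/c}\operatorname{poly}(d)$, contrary to the conjecture.

## 4. Example.

The descriptor search of [1] applies to every continuous PWA function with convex regions and different gradients on neighbors. We now show that no storage bound like those of section 3 holds in this generality.

**THEOREM 4.** *For every $M\ge3$ there are a polytope $\mathcal X\subset\mathbb R^8$, at most $6M^3$ affine functions $F_i$ with distinct gradients, points $\xi_i$, and a family of $2^{M^4}$ continuous functions $\varphi_\sigma:\mathcal X\to\mathbb R$ with the following properties.*

1. *Each $\varphi_\sigma$ has a partition of $\mathcal X$ into convex polytopes $\mathcal P_i^\sigma$ such that $\varphi_\sigma=F_i$ on $\mathcal P_i^\sigma$ and $\xi_i\in\operatorname{int}\mathcal P_i^\sigma$.*
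2. *The functions $\varphi_\sigma$ take all $2^{M^4}$ patterns of values $\pm1$ on the $M^4$ vertices of $\mathcal X$.*

We first build two functions on $\mathbb R^3$ that use the same linear pieces and differ only inside one cone. We then place an independent copy of this choice at each vertex of a product of polygons. Counting by independent local choices has been used for triangulated spheres, for example in [12]. Here the regions must also remain convex while many copies share them.

### 4.1. Two functions with the same pieces.

Use coordinates $(\alpha,\beta,s)$ in $\mathbb R^3$, and read indices modulo 4. Let $p_k$ and $e_k$ be the images of

$$p_0=(1,-1,1),\qquad e_0=(5,-3,-1)$$

under $k$ applications of the rotation $(\alpha,\beta,s)\mapsto(-\beta,\alpha,s)$.

These eight points form two centered squares in the planes $s=\pm1$. Their convex hull contains the origin in its interior. The edge $p_0p_1$ has outer normal $(1,0)$ in its plane, and the lower vertex extreme in this direction is $e_0$. The edge $e_0e_1$ has outer normal $(4,1)$, and the upper vertex extreme in this direction is $p_1$. By symmetry, the side facets of the hull are the triangles $p_kp_{k+1}e_k$ and $p_{k+1}e_ke_{k+1}$.

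Define

$$\begin{aligned}\mathcal S_k&=\operatorname{cone}(p_k,p_{k+1},e_k),&\mathcal R_k&=\operatorname{cone}(p_{k+1},e_k,e_{k+1}),\\ \mathcal T_k&=\operatorname{cone}(p_k,p_{k+1},p_{k+2}),&\mathcal B_k&=\operatorname{cone}(e_k,e_{k+1},e_{k+2}).\end{aligned}$$

The cones $\mathcal S_k$, $\mathcal R_k$, $\mathcal B_0$, and $\mathcal B_2$, together with the top cone

$$\mathcal T=\mathcal T_0\cup\mathcal T_2=\mathcal T_1\cup\mathcal T_3\subset\{s\ge0\},$$

partition $\mathbb R^3$. A direct calculation gives

$$p_k+p_{k+1}=e_k+3p_{k+2}. \tag{10}$$

Consequently $\mathcal S_k\cup\mathcal T_k=\operatorname{cone}(p_k,e_k,p_{k+1},p_{k+2})$ is convex.

Let $\mathcal K$ range over the ten cones $\mathcal S_k,\mathcal R_k,\mathcal B_0,\mathcal B_2$. For $b\in\{0,1\}$, put $\mathcal K^b=\mathcal S_k\cup\mathcal T_k$ if $\mathcal K=\mathcal S_k$ and $k\equiv b\pmod2$. Otherwise put $\mathcal K^b=\mathcal K$. For each $b$, the ten convex cones $\mathcal K^b$ partition $\mathbb R^3$. The two partitions agree on $\{s<0\}$.

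Assign the value $(-1)^k$ to $p_k$ and the value $\eta_k=-3(-1)^k$ to $e_k$. These values respect (10). Linear interpolation therefore defines continuous functions $\psi_0$ and $\psi_1$, where $\psi_b$ equals a linear function $\ell_{\mathcal K}$ on $\mathcal K^b$, and $\ell_{\mathcal K}$ does not depend on $b$. At the point

$$\omega=(0,0,1)=\tfrac12(p_0+p_2)=\tfrac12(p_1+p_3)$$

we have $\psi_b(\omega)=(-1)^b$.

Put $c_{\mathcal K,j}=\ell_{\mathcal K}(e_j)-\eta_j$. Table 2 lists three of the resulting vectors. The others are cyclic shifts of these, up to sign.

**Table 2.** *Linear pieces of $\psi_0$ and $\psi_1$.*

| $\mathcal K$ | $\ell_{\mathcal K}$ | $(c_{\mathcal K,0},\dots,c_{\mathcal K,3})$ |
|---|---|---|
| $\mathcal S_0$ | $-\alpha-\beta+s$ | $(0,\,-12,\,4,\,4)$ |
| $\mathcal R_0$ | $(-5\alpha+7\beta-13s)/11$ | $(0,\,0,\,92/11,\,-40/11)$ |
| $\mathcal B_0$ | $(9\alpha+15\beta)/17+3s$ | $(0,\,0,\,0,\,-12)$ |

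Thus $c_{\mathcal K,j}\ne0$ exactly when $j$ belongs to $\mathcal J_{\mathcal K}=\{j\mid e_j\notin\mathcal K\}$. The ten sets $\mathcal J_{\mathcal K}$ are distinct, and each has at most three elements.

### 4.2. Independent copies.

*Proof of Theorem 4.* Let $\Pi=\operatorname{conv}\{(i,i^2)\mid i=1,\dots,M\}$ and $\mathcal X=\Pi^4$. Write $x=(x_0,\dots,x_3)$ with $x_j\in\Pi$. Define

$$\delta_i(y_1,y_2)=3(y_2-2iy_1+i^2).$$

At the vertex $(k,k^2)$ this equals $3(k-i)^2$. Hence, on $\Pi$,

$$\delta_i\ge0,\qquad\delta_i+\delta_{i'}\ge3\quad(i\ne i'). \tag{11}$$

For $\nu\in\{1,\dots,M\}^4$, let $\mathcal V_\nu$ be the set of $x\in\mathcal X$ such that $\nu_j$ minimizes $\delta_i(x_j)$ over $i$, for each $j$. Define the affine map

$$\Lambda_\nu(x)=\omega+\sum_{j=0}^3\delta_{\nu_j}(x_j)\,e_j .$$

Its last coordinate is $1-\sum_j\delta_{\nu_j}(x_j)$. By (11),

$$x\in\mathcal V_\nu,\ \ \nu'\ne\nu\quad\Longrightarrow\quad\Lambda_{\nu'}(x)\in\{s<0\}. \tag{12}$$

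Given any map $\sigma:\{1,\dots,M\}^4\to\{0,1\}$, set

$$\varphi_\sigma(x)=\psi_{\sigma(\nu)}\big(\Lambda_\nu(x)\big)-\sum_{j=0}^3\eta_j\,\delta_{\nu_j}(x_j)\quad\text{for }x\in\mathcal V_\nu .$$

On an overlap $\mathcal V_\nu\cap\mathcal V_{\nu'}$, the corresponding values of $\delta$ agree. By (12), the common point $\Lambda_\nu(x)=\Lambda_{\nu'}(x)$ lies where $\psi_0=\psi_1$. So $\varphi_\sigma$ is well defined and continuous. At the vertex indexed by $\nu$ its value is $(-1)^{\sigma(\nu)}$. This proves property 2.

*The regions.* For a cone $\mathcal K$ and a partial index $\iota\in\{1,\dots,M\}^{\mathcal J_{\mathcal K}}$, write $\nu\supset\iota$ if $\nu$ extends $\iota$. Define

$$\mathcal P^\sigma_{\mathcal K,\iota}=\bigcup_{\nu\supset\iota}\{x\in\mathcal V_\nu\mid\Lambda_\nu(x)\in\mathcal K^{\sigma(\nu)}\}.$$

These sets cover $\mathcal X$. Their number is $4M^3+4M^2+2M\le6M^3$. On $\mathcal P^\sigma_{\mathcal K,\iota}$, the function $\varphi_\sigma$ equals

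$$F_{\mathcal K,\iota}(x)=\ell_{\mathcal K}(\omega)+\sum_{j\in\mathcal J_{\mathcal K}}c_{\mathcal K,j}\,\delta_{\iota_j}(x_j),$$

which does not depend on $\sigma$. The gradient of this function determines $\mathcal J_{\mathcal K}$, hence $\mathcal K$, and then $\iota$. So the gradients are distinct, and the sets have disjoint interiors.

*Convexity.* We claim that $x\in\mathcal X$ belongs to $\mathcal P^\sigma_{\mathcal K,\iota}$ if and only if

- $\iota_j$ minimizes $\delta_i(x_j)$ for each $j\in\mathcal J_{\mathcal K}$, and
- $\Lambda_{\nu'}(x)\in\mathcal K^{\sigma(\nu')}$ for every $\nu'\supset\iota$.

These conditions define a convex polytope. They are sufficient, because the first one allows us to extend $\iota$ to some $\nu$ with $x\in\mathcal V_\nu$.

For necessity, let $x\in\mathcal V_\nu$ and $\Lambda_\nu(x)\in\mathcal K^{\sigma(\nu)}$ with $\nu\supset\iota$. The first condition is immediate. For any other $\nu'\supset\iota$, the difference $\Lambda_{\nu'}(x)-\Lambda_\nu(x)$ is a nonnegative combination of the vectors $e_j$ with $j\notin\mathcal J_{\mathcal K}$. These vectors belong to $\mathcal K$, so $\Lambda_{\nu'}(x)\in\mathcal K^{\sigma(\nu)}$. By (12), this point lies where the two partitions agree. Hence it also belongs to $\mathcal K^{\sigma(\nu')}$.

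*Common interior points.* Suppose that $\mathcal P^\sigma_{\mathcal K,\iota}$ is full dimensional for some $\sigma$. Take a point in it and an index $j\notin\mathcal J_{\mathcal K}$. Replace $x_j$ by a point of $\Pi$ at which $\min_i\delta_i$ is largest. This largest value is at least $3/2$, as the midpoint of $(1,1)$ and $(2,4)$ shows.

The replacement moves the image under $\Lambda$ along $e_j$ into $\{s<0\}$, so the new point is still in the region. In a neighborhood of the new point, membership does not depend on $\sigma$. The region therefore contains an open set that belongs to it for every $\sigma$, and we choose $\xi_{\mathcal K,\iota}$ there. Omitting the regions that are not full dimensional completes the proof. ☐

### 4.3. Storage lower bounds.

To compare Theorem 4 with Theorem 1, we also allow real numbers to be stored. Some restriction is then necessary, since one real number can hold arbitrarily many bits.

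An *algebraic scheme of order $D$* stores a list of real numbers. For each fixed state, its answer is determined by the signs of at most $D$ polynomials of degree at most $D$ in these numbers. The polynomials may depend on the state, but not on the stored function. Sequential search, descriptor search, and formula (8) all have order polynomial in the number of regions.

**COROLLARY 1.** *Let $N=6M^3$, and consider the functions of Theorem 4.*

1. *Every binary encoding needs at least $(N/6)^{4/3}$ bits for some $\varphi_\sigma$, even if $\mathcal X$, the $F_i$, and the $\xi_i$ are free.*
2. *Every algebraic scheme of order $N^{O(1)}$ that finds the region of a state, or just the sign of $\varphi_\sigma$ there, stores $\Omega(N^{4/3}/\log N)$ real numbers.*
3. *For some $\sigma$, every strictly convex problem (2) that has $\varphi_\sigma$ as a component of its optimizer on $\mathcal X$ has $\Omega(N^{4/3}/\log N)$ critical regions.*

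*Proof.* Part 1 follows by counting.

For part 2 we use Warren's bound in the form given in [6, Corollary 2.1]. It states that $K\ge n$ real polynomials of degree at most $D$ in $n$ variables attain at most $(8eDK/n)^n$ sign vectors, with zero signs allowed. The region containing a vertex of $\mathcal X$ determines the sign of $\varphi_\sigma$ there. If the scheme stores $n\le M^4$ numbers, we apply the bound to the $DM^4$ polynomials used at the vertices and obtain

$$2^{M^4}\le(8eD^2M^4)^n .$$

This gives the assertion.

For part 3, suppose that every $\varphi_\sigma$ is realized with at most $N'\le M^4$ regions. Store the records (7) and the affine pieces of the relevant component, repeating entries if there are fewer than $N'$. By (8), this is an algebraic scheme of order $O(N'^2)$ with $30N'$ numbers. Now apply part 2. ☐

*Remark 4.1.* Each $\varphi_\sigma$ is the optimal input for the PWA system $x^+=(u-\varphi_\sigma(x))[1\ 0\ \cdots\ 0]'$, with horizon one and cost $\|x^+\|_\infty$. In the setting of [1, Remark 3.8], nearly linear storage can therefore be impossible even when a descriptor function exists. Part 3 shows that inverse parametric optimization [8] by strictly convex QPs cannot always keep the number of regions nearly linear.

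*Remark 4.2.* In the plane, continuous PWA functions with $N$ pieces have ReLU networks with two hidden layers and $O(N)$ parameters [19]. An architecture with $n$ parameters and $L$ layers has VC dimension $O(nL\log n)$ [2]. By Theorem 4, an architecture of fixed depth that represents all the functions $\varphi_\sigma$ needs $\Omega(N^{4/3}/\log N)$ parameters.

## 5. Conclusion.

We have shown that the storage needed to locate the state depends on whether the PWA law comes from a strictly convex QP.

1. For such laws, $O(n_x)$ real numbers per region always determine the partition of the feasible set.
2. For almost every right-hand side, both storage and worst-case evaluation time are nearly linear in the number of regions.
3. For general descriptor functions in dimension eight, nearly linear storage is impossible in bits and for algebraic schemes of polynomial order.

Two questions remain open. We have not obtained nearly linear time together with nearly linear storage when $N_{\mathcal E}$ is large. For general descriptor functions with given pieces and interior points, there is a gap between our lower bound of $\Omega(N^{4/3})$ bits and the $O(N^2)$ bits of an adjacency matrix.
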